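# A Multirate Algorithm and Lower Bounds for Markov Decision Processes with Exponential Durations and a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Markov decision process (MDP) with a deadline divides the remaining time into intervals and prescribes an action for each. We study how many intervals an $\epsilon$-optimal policy needs, and how fast it can be found, when all action durations are exponential with a common rate $\lambda$ and rewards lie in $[0,1]$. Fix a bound $m\ge2$ on the number of actions per state, a deadline $\Delta$ with $\lambda\Delta\ge2$, and a constant $c\ge 0$. For $N$ states and $\epsilon=N^{-c}$, we show that the worst-case number of intervals per state is $\Theta(N^{\kappa(c)})$, where

$$\kappa(c)=\min_{k=1,2,\dots}\frac{c+k(k-1)/2}{k+2}=\sqrt{2c}+O(1).$$

We present MVI, a multirate version of value iteration that computes such a policy, and the value functions, in time $N^{\kappa(c)}$ times a fixed polynomial in the input length. Under the Strong Exponential Time Hypothesis, the leading term $\sqrt{2c}$ of the exponent cannot be improved, even for computing a single value. We also give upper bounds for arbitrary accuracies, deadlines and numbers of actions.

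## 1 Introduction

An agent that works against a deadline, with actions of random duration, has to condition its choices on the time that remains. Its policy and value functions change form at certain breakpoints, and the cost of planning depends on how many there are. The CPH algorithm [Marecki *et al.*, 2007] reduces such problems to MDPs whose durations are exponential with one rate $\lambda$ and then performs value iteration symbolically. Its main theorem guarantees error $\epsilon$ after roughly $e^{\lambda\Delta}(\lambda\Delta+\ln(R_{max}/\epsilon))$ iterations, where $\Delta$ is the deadline and $R_{max}$ the largest reward. That theorem does not cover the error from locating breakpoints numerically. It also bounds neither the runtime nor the number of breakpoints, which each iteration can multiply.

Later work, mostly on time-bounded reachability in continuous-time MDPs, goes further. Standard Poisson truncation lowers the number of iterations to $O(\lambda\Delta+\ln(R_{max}/\epsilon))$; see [Baier *et al.*, 2005; Butkova *et al.*, 2015]. Optimal policies have finitely many breakpoints [Miller, 1968; Rabe and Schewe, 2011], and runtime guarantees can be obtained by discretizing time [Neuhäußer and Zhang, 2010; Hatefi and Hermanns, 2015]. The best guarantees for high accuracy that we know of are those of Fearnley *et al.* [2016]. They perform $d$ symbolic iterations on each step of one uniform grid and work out the cases $d\le4$. For $N$ states, with $d$, $\lambda\Delta$ and the number of actions fixed, their analysis gives $O(\epsilon^{-1/d})$ steps with $O(N^{d-1})$ pieces each (Lemmas 9 and 11 of the arXiv version). For $\epsilon=N^{-c}$, the best $d$ would give $N^{2\sqrt c+O(1)}$ pieces. They doubted that their count of the pieces was tight.

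We present MVI (**M**ultirate **V**alue **I**teration), which gives every iteration its own grid and lowers the exponent of the runtime to $\sqrt{2c}+O(1)$. Its guarantee includes all numerical errors. With $c$, $\lambda\Delta\ge2$ and the number of actions fixed, its number of intervals per state is optimal in the worst case up to a constant factor. Under the Strong Exponential Time Hypothesis, its runtime is optimal up to a fixed power of $N$. The lower bounds show that growth by a factor of order $N$ per iteration really occurs.

## 2 The Planning Problem

We use the model of Marecki *et al.* [2007] after their phase-type approximation and uniformization. As in their theorem, errors are measured relative to this model.

There are at most $N\ge2$ states, and each state $s$ has a nonempty set $A(s)$ of at most $m$ actions, where $m\ge2$. An action runs without interruption for an exponentially distributed time of rate $\lambda$. If it finishes before the deadline, the agent moves to $s'$ with probability $P(s'|s,a)$ and receives $R(s,a,s')\in[0,R_{max}]$. We rescale time and rewards so that $\lambda=R_{max}=1$. We assume $0<\epsilon\le1$ and write

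$$T=\lceil\lambda\Delta\rceil,\qquad H=T/\epsilon.$$

A policy $\pi$ selects an action $\pi(s,t)$ for each state $s$ and time-to-deadline $t$. Its expected total reward is $V^\pi_s(t)$, and the optimal one is $V_s^*(t)$. The policy is *$\epsilon$-optimal* if $V^*_s(t)-V^\pi_s(t)\le\epsilon$ for all $s$ and $t$. It *has $K$ intervals at $s$* if $\pi(s,\cdot)$ is constant on each part of a division of time into $K$ intervals.

Runtimes count bit operations on rational input. We write poly for a fixed polynomial in $N$, $m$, $\log H$ and the input length. All norms are maximum norms, and $x_+=\max(x,0)$.

## 3 General Approach

Let $r_{s,a}=\sum_{s'}P(s'|s,a)R(s,a,s')$. The Bellman equations say that $V^*_s=\max_aQ_{s,a}$, where

$$Q_{s,a}(t)=\int_0^te^{-(t-u)}\Big(r_{s,a}+\sum_{s'}P(s'|s,a)V^*_{s'}(u)\Big)\,du.\tag{1}$$

Equivalently, $Q(0)=0$ and

$$Q'=F(Q),\qquad F(x)_{s,a}=r_{s,a}+\sum_{s'}P(s'|s,a)\max_bx_{s',b}-x_{s,a}.\tag{2}$$

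The map $F$ is 2-Lipschitz. The action values $Q^\pi$ of a policy solve the same equation with the map $F^\pi$ that replaces $\max_bx_{s',b}$ by $x_{s',\pi(s',t)}$. We need the following standard stability estimate.

**Lemma 1.** *Let $\Psi$ be $F$ or $F^\pi$. Let $y$ and $z$ be Lipschitz functions with $z'=\Psi(z)$ and $\|y'-\Psi(y)\|\le\delta$ almost everywhere. Then $\|y(t)-z(t)\|\le\|y(0)-z(0)\|+\delta t$. If $\Psi=F$, then also $\|z'(t)\|\le\|z'(0)\|$.*

*Proof.* The map $x\mapsto\Psi(x)+x$ is 1-Lipschitz. Hence $\phi(t)=e^t\|y(t)-z(t)\|$ satisfies $\phi(t)\le\phi(0)+\delta(e^t-1)+\int_0^t\phi$. Gronwall's inequality gives $\phi(t)\le e^t(\phi(0)+\delta t)$. For the last claim, take $y(t)=z(t+h)$, divide by $h$ and let $h\to0$. □

In particular, $\|F(Q(t))\|\le1$ for all $t$.

Our bounds are expressed through the function

$$\Phi(X,H)=\min_{k=1,2,\dots}\big(HX^{k(k-1)/2}\big)^{1/(k+2)}=X^{\kappa(c)},\qquad c=\log_XH.$$

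Let $k(X,H)$ be the least $k\ge1$ with $k(k+5)/2\ge c$, and put $\kappa_k=(c+k(k-1)/2)/(k+2)$. Then $\kappa_{k+1}$ is a weighted mean of $\kappa_k$ and $k$, and $\kappa_k>k$ exactly when $c>k(k+5)/2$. So $k=k(X,H)$ attains the minimum, and for this $k$,

$$X^{k-1}\le\Phi\le X^k,\qquad H=\Phi^2\prod_{i=0}^{k-1}\frac{\Phi}{X^i}.\tag{3}$$

Thus $\kappa(c)=\sqrt{2c}+O(1)$. For example, $\kappa(c)$ equals $c/3$ on $[0,3]$, $(c+1)/4$ on $[3,7]$ and $(c+3)/5$ on $[7,12]$. Throughout, let

$$n=3+\big\lfloor\sqrt{2\log_NH}\big\rfloor,\qquad D=9m^2n,\qquad M=2DN.$$

We prove three results, which the appendix states formally. First, MVI finds an $\epsilon$-optimal policy with $O(m^4n^2\,T\,\Phi(M,H))$ intervals per state in time $T\,\Phi(M,H)\cdot\mathrm{poly}$ (Theorem 1). Second, $n^{-O(n)}\Phi(N,H)$ intervals can be necessary, already for $m=2$ and $\lambda\Delta=2$ (Theorem 2). Finally, under the Strong Exponential Time Hypothesis, computing one value is almost as expensive (Theorem 3).

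We develop MVI in three steps. Step 1 approximates $Q$. Step 2 shows that each state needs only a small fraction of the resulting breakpoints. Step 3 removes the surplus.

MVI also applies to the reachability MDPs of Fearnley *et al.* [2016], in which actions can be changed at any moment. Their values satisfy $p_s'=\max_a\sum_{s'}P(s'|s,a)p_{s'}-p_s$. Hence $Q_{s,a}=\sum_{s'}P(s'|s,a)p_{s'}$ solves (2) with $r=0$ and initial values in $[0,1]$, and likewise for a fixed policy. The value $p_s$ is the entry of $Q$ for an added state whose only action leads to $s$. Our analysis uses only $\|Q(0)\|\le1$ and $\|F(Q(0))\|\le1$ about the initial values, so it carries over with $2N$ states.

## 4 MVI: Step 1

Like Fearnley *et al.* [2016], we integrate piecewise polynomials repeatedly and restart at regular times. Each iteration can multiply the number of pieces by about $M$. The next iteration can therefore be restarted $M$ times as often at little extra cost, which makes it more accurate. (Different iterates also receive different resolutions in the Monte Carlo methods of E *et al.* [2019].)

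In Sections 4–6, let $k=k(M,H)$, $\Phi=\Phi(M,H)$ and $d=k+2$, so that $3\le d\le n$. Define

$$K_j=\Big\lceil\frac{200D\Phi}{M^{k-1}}\Big\rceil M^{j-1},\qquad \theta=\frac1{K_k^2\,K_1\cdots K_k},\qquad\rho=\frac1{K_1\cdots K_d}.$$

By (3),

$$K_1\ge200D,\qquad K_k\le201D\Phi,\qquad\rho\le\theta\le(200D)^{-d}/H.\tag{4}$$

Also $1/\rho=M^3/\theta\le M^3(201D)^dH$, so $\log(1/\rho)\le\mathrm{poly}$. All breakpoints that MVI creates are *grid points*, that is, multiples of $\rho$.

**The approximate update.** Let $Y$ be a vector of piecewise polynomials of degree less than $d$, with common breakpoints on the grid. On each piece, find the roots of all differences $Y_{s,a}-Y_{s,b}$ that are not identically zero. Round each root both down and up to the grid, and add the results as breakpoints. On each resulting interval, replace every maximum in $F(Y)$ by the entry that is largest at the midpoint. Call the result $\widehat F[Y]$.

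This multiplies the number of pieces by at most $Nm^2n=M/18$. Each interval either has no root in its interior or has length $\rho$. Hence, if the pieces of $Y$ are $\Lambda$-Lipschitz,

$$\|\widehat F[Y]-F(Y)\|\le\Lambda\rho.\tag{5}$$

**The iteration.** A *step of level $j$* is an interval $[t_0,t_0+1/K_j)$, where $t_0$ is a multiple of $1/K_j$. MVI computes

$$y(t)=Q(0)+\int_0^tZ_d,\qquad\text{where } Z_j=\widehat F[Y_j].$$

The function $Y_j$ is defined on each step of level $j$ by

$$Y_1(t)=\bar y(t_0),\qquad Y_j(t)=\bar y(t_0)+\int_{t_0}^tZ_{j-1}\quad(2\le j\le d),$$

and $\bar y$ denotes $y$ with its entries rounded down to multiples of $\rho$.

The definition is not circular, because the steps are nested. At the start $t_0$ of a step of level $d$, the vector $y(t_0)$ is known. MVI computes $Y_j$ and $Z_j$ on all steps that begin at $t_0$, in increasing order of $j$, and then extends $y$.

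**Lemma 2.** *On $[0,T]$, the function $y$ is 2-Lipschitz, $\|F(y)\|\le2$, and $\|y'-F(y)\|\le\delta:=2^{d+2}\rho$ almost everywhere. It has at most $TK_kM^3$ polynomial pieces and is computed in time $T\Phi\cdot\mathrm{poly}$.*

*Proof.* Let $\Lambda=\max(1,\sup_{j,t}\|Z_j(t)\|)$ and $e_j=\sup_t\|Z_j(t)-F(y(t))\|$. These are finite since there are finitely many pieces. We have $\|Y_1-y\|\le\rho+\Lambda/K_1$, and $\|Y_j-y\|\le\rho+(e_{j-1}+e_d)/K_j$ for $j\ge2$. With (5), this gives

$$e_1\le\frac{2\Lambda}{K_1}+3\Lambda\rho,\qquad e_j\le\frac{2(e_{j-1}+e_d)}{K_j}+3\Lambda\rho.\tag{6}$$

We unroll the recursion, using $2/K_j\le1/8$, and obtain $e_d\le2^d\rho\Lambda+e_d/7+4\Lambda\rho$. Thus $e_d\le2^{d+1}\rho\Lambda$.

By (4), $Te_d\le\Lambda/8$. Induction in (6) then gives $e_j\le\Lambda/4$ for all $j$. By Lemma 1, $\|y-Q\|\le Te_d$, so $\|F(y)\|\le1+\Lambda/4$. Hence $\Lambda\le1+\Lambda/2$, that is, $\Lambda\le2$. This proves the first sentence.

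If $Y_j$ has $p_j$ pieces, then $p_1=TK_1$ and $p_{j+1}\le Mp_j/18+TK_{j+1}$. So $p_j\le2TK_j$, and $y$ has at most $TK_dM=TK_kM^3$ pieces.

It remains to bound the bit lengths. Let $\beta$ be a common denominator of the data. Passing from $Y_j$ to $Y_{j+1}$, or from $Y_d$ to $y$, multiplies a common denominator of all coefficients by $\beta\,d!\,\rho^{-d}$ at most. The rounding at restarts prevents any further growth. Every piece is bounded by $O(T)$ on a subinterval of $[0,T]$ of length at least $\rho$, so its coefficients have magnitude at most $(T/\rho)^{O(d)}$. All numbers therefore have poly bits. Sturm sequences and bisection round the roots to the grid in time poly per piece. □

## 5 MVI: Step 2

We now show that a single state needs only about $K_k$ pieces per unit of time. The idea is to approximate the second derivatives of the action values, with a separate division of time for each action.

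Let $z$ be any solution of $z'=F(z)$ on $[0,1]$ with $\|z'(0)\|\le2$, and let $v_s=\max_az_{s,a}$. By Lemma 1, $\|z'\|\le2$, and so $z'$ is 4-Lipschitz. In the sense of distributions,

$$z'''_{s,a}=\sum_{s'}P(s'|s,a)v''_{s'}-z''_{s,a}.\tag{7}$$

The *mass* of a signed measure on an interval means its total variation on the interior. We use two elementary facts. The second is the classical device of free-knot approximation; see [DeVore, 1998].

**(a)** Let $W$ be a maximum of finitely many functions $g$, each with Lipschitz derivative and with $|g'|\le\alpha$ and $|g''|\le\beta$ on an interval $I$. Then $W''$ has mass at most $2\alpha+2\beta|I|$. Indeed, $W+\beta t^2/2$ is convex, and its slope increases by at most $2\alpha+\beta|I|$.

**(b)** Suppose that on each part of a division, $f'$ is a polynomial of degree less than $j$ plus a measure. (For $j=0$ the polynomial is zero.) Suppose that these measures have total mass at most $\mu$. Cutting at $K-1$ quantiles of their total variation leaves mass at most $\mu/K$ on each interval. There, $f$ is within $\mu/K$ of a polynomial of degree at most $j$, almost everywhere.

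Let $\gamma_j=(34D)^j/(K_1\cdots K_j)$, and consider the following statement for $1\le j\le k$.

**($A_j$)** For every pair $(s,a)$, there is a division of $[0,1]$ into at most $K_j$ intervals on each of which $z''_{s,a}$ is, almost everywhere, within $\gamma_j$ of a polynomial of degree less than $j$.

**Lemma 3.** *Assume $(A_j)$ and fix a state $s$. The divisions for the actions of $s$ have a common refinement into at most $DK_j$ intervals of length at most $1/K_j$, with the following property. On each interval there is an action $a$ such that $W=v_s-z_{s,a}$ satisfies $0\le W\le4\gamma_j/K_j^2$ and $W''$ has mass at most $16\gamma_j/K_j$.*

*Proof.* Write $K=K_j$ and $\gamma=\gamma_j$. If $s$ has one action, it suffices to add the multiples of $1/K$ as cuts.

Otherwise consider two actions and let $g=z_{s,a}-z_{s,b}$. Their divisions and the multiples of $1/K$ produce at most $3K$ intervals. On each, $|g''-p|\le2\gamma$ for a polynomial $p$ of degree less than $j$. If $p$ is not constant, cut where $|p|=2\gamma$. This gives at most $2j-1$ subintervals, on each of which $g$ is convex, or is concave, or satisfies $|g''|\le4\gamma$.

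Cut each closed subinterval at the first and last zero of $g$, if it has any. Then $g$ does not change sign on the outer parts. If $g$ is convex or concave, it does not change sign on the middle part either. Otherwise, Rolle's theorem applies to the middle part. So on every part, one of the following holds:

1. $g\ge0$ throughout, or $g\le0$ throughout;
2. $|g''|\le4\gamma$, $|g'|\le4\gamma/K$ and $|g|\le4\gamma/K^2$.

There are at most $18nK$ parts for each pair of actions. The common refinement over all pairs thus has at most $DK$ intervals.

On such an interval, choose a minimal set of actions whose maximum is $v_s$. By minimality, no two of them satisfy the first alternative. Let $a$ be one of them. Then $W$ is a maximum of functions that satisfy the second alternative, and (a) completes the proof. □

**Lemma 4.** *$(A_j)$ holds for $j=1,\dots,k$.*

*Proof.* By (a), every $v_s''$ has mass at most 12. By (7), every $z'''_{s,a}$ has mass at most 16. Then (b), with $K=K_1$, gives $(A_1)$.

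Assume $(A_j)$, and combine the divisions of Lemma 3 for all states. This gives at most $NDK_j=K_{j+1}/2$ intervals. On them, each $v''_{s'}$ is a polynomial of degree less than $j$ plus a measure, and these measures have total mass at most $\gamma_j+16D\gamma_j$.

The probabilities in (7) sum to one. Hence $z'''_{s,a}$ has the same form, with total mass at most $(16D+2)\gamma_j\le17D\gamma_j$. Now (b), with $K=K_{j+1}/2$, gives at most $K_{j+1}$ intervals and error at most $34D\gamma_j/K_{j+1}=\gamma_{j+1}$. □

We apply Lemma 3 with $j=k$ and integrate the approximation of $z''_{s,a}$ twice. For every state $s$, this divides $[0,1]$ into at most $DK_k$ *good intervals*. On each, there are an action $a$ and a polynomial $p$ of degree less than $d$ with

$$v_s-z_{s,a}\le\eta,\qquad|z_{s,a}-p|\le\eta,\qquad\eta:=4\gamma_k/K_k^2=4(34D)^k\theta.\tag{8}$$

## 6 MVI: Step 3

MVI does not know the good intervals, but a greedy search does nearly as well. Let $\tau=\epsilon/(4T)$. By (4),

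$$2^d(\eta+2\delta)\le(68D)^d\theta\le\tau.\tag{9}$$

Fix a state $s$. An interval between two grid points *passes* if some action $a$ satisfies two conditions throughout it:

- $y_{s,a}\ge\max_by_{s,b}-\tau$;
- $y_{s,a}$ is within $\tau$ of its interpolating polynomial at $d$ equally spaced points of the interval, endpoints included.

The $i$th Lagrange polynomial for these points is bounded by $\binom{d-1}{i}$ on the interval. So the interpolation error is at most $2^d$ times the error of any polynomial of degree less than $d$. Since $y$ is 2-Lipschitz and $\rho\le\delta$, every interval of length $\rho$ passes.

On each unit interval $[i,i+1]$, let $z$ solve $z'=F(z)$ with $z(i)=y(i)$. By Lemmas 1 and 2, Section 5 applies to $z$, and $\|z-y\|\le\delta$. By (8) and (9), every interval between grid points that lies in a good interval passes.

MVI cuts $[0,T]$ at the integers and at every $M^3$-th breakpoint of $y$. This gives at most $2TK_k$ *blocks*, which it processes from left to right. Let $t_0$ be the current position. If the rest of the block passes, MVI outputs it. Otherwise, it bisects between a right endpoint that passes and one that fails, until it finds a grid point $t_1>t_0$ such that $[t_0,t_1]$ passes and $[t_0,t_1+\rho]$ fails. It outputs $[t_0,t_1]$ and continues from $t_1$. On each output interval, $\pi(s,\cdot)$ is the action from the test and $\widetilde V_s$ is the interpolating polynomial.

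If $[t_0,t_1+\rho]$ fails, its interior contains an endpoint of a good interval. No point lies in more than two of these interiors. The number of output intervals for $s$ is therefore at most

$$2TK_k+2TDK_k\le804D^2\,T\Phi.\tag{10}$$

Each requires $O(\log(1/\rho))$ tests. A test checks univariate polynomial inequalities on at most $M^3$ pieces, which takes time poly.

## 7 Hard Planning Problems

We now construct MDPs that need almost this many breakpoints. They have $\Delta=2$ and at most two actions per state. Two absorbing states, *goal* and *fail*, have value zero. The only reward is 1, for entering *goal* from another state. Every other state leads only to states that were added before it, so adding a state never changes existing values.

We represent signed functions as differences of values, as Majumdar *et al.* [2020] do for linear systems. We multiply oscillations by repeated folding, an idea from the study of deep networks [Montúfar *et al.*, 2014; Telgarsky, 2016]. The difficulty here is that every fold is followed by an integration, which distorts and shrinks the oscillations. We therefore use a pulse that is reproduced exactly. The construction has four stages.

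**Stage 1: Gates.** A possible new action $a$ is a distribution over the existing states. Let $q_a(t)$ be $e^t$ times its action value. By (1),

$$q_a(t)=\int_0^te^u\Big(a(\mathit{goal})+\sum_sa(s)V_s^*(u)\Big)\,du.$$

A function $f$ on $[0,2]$ *has weight* $\omega$ if $f=\omega(q_a-q_b)$ for two possible actions $a$ and $b$.

**Lemma 5.** *If each $f_i$ has weight $\omega_i$, then $\sum_ic_if_i$ has every positive weight $\omega\ge\sum_i|c_i|\omega_i$. If $f$ has weight $\omega$, then $\int_0^tf_+$ has weight $\omega$ after two states are added.*

*Proof.* For the first claim, mix the pairs of actions with probabilities $|c_i|\omega_i/\omega$, swapping a pair if $c_i<0$. Send the remaining probability to *fail*.

For the second, add a state $s$ with actions $a,b$ and a state $s'$ with the single action $b$. Then $e^t(V_s^*-V_{s'}^*)=f_+/\omega$. The actions "go to $s$" and "go to $s'$" represent the integral. □

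**Stage 2: One pulse.** Initially, $e^t-1$ has weight 1. Lemma 5 gives, in turn, weight 1 to $e^t-1-t$, weight 2 to $t$ and to $t^2/2$, and weight 36 to

$$U(t)=\int_0^t6(u-u^2)_+\,du.$$

We have $U\ge0$, and $U=1$ on $[1,2]$. The function $L=\int_0^tU-U/2$ equals $t-1$ on $[1,2]$ and $-t^2(1-t)(3-t)/2\le0$ on $[0,1]$. Define

$$w(x)=x_+-(x-1)_+-(x-2)_++(x-4)_++(x-5)_+-(x-6)_+.$$

The *pulse* on an interval $I=[t_0,t_0+\ell]$ is $\Pi_I(t)=\int_0^{6(t-t_0)/\ell}w$. It vanishes outside $I$, is symmetric about the midpoint of $I$, and increases to the value 2 there. On the second sixth of $I$, which we call the *ramp*, it rises linearly from $1/2$ to $3/2$. Direct integration gives

$$\int_I\Pi_I=\ell,\qquad\int_I(\Pi_I-1)_+=\int_I(1-\Pi_I)_+=\frac{23\ell}{72}>\frac\ell4.\tag{11}$$

For $i\ge0$ we have $(6L-iU)_+=(6(t-1)-i)_+$ on $[0,2]$. So a constant number of states gives $\Pi_{[1,2]}$ a constant integer weight $\omega_0\ge54$.

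**Stage 3: Many pulses.** Let $\mathcal I$ be a family of subintervals of $[1,2]$ of the same length $\ell$, with disjoint interiors. A function $x$ is a *train on $\mathcal I$* if $x_+=\sum_{I\in\mathcal I}\Pi_I$ on $[0,2]$.

Given an integer $B\ge1$, divide the ramp of each $I$ from left to right into *children* $I_0,\dots,I_{B-1}$ of length $\ell'=\ell/(6B)$. Let $\bar I_l$ be the reflection of $I_l$ in the midpoint of $I$.

**Lemma 6.** *Let $x$ be a train on $\mathcal I$ of weight $\omega\ge54$. After $12B$ states are added, each of the functions*

$$x^{(l)}=\sum_{I\in\mathcal I}(\Pi_{I_l}-\Pi_{\bar I_l}),\qquad 0\le l<B,$$

*has weight $432B\omega/\ell'$. Their sum is a train on the family of all children and has weight $432B^2\omega/\ell'$.*

*Proof.* Let $\psi_l(t)=w(6B(x(t)-1/2)-6l)$. It vanishes unless $1/2<x(t)<3/2$, so it is supported on the ramps and their reflections. On the ramp of $I$, where $x$ is linear, it equals $(\ell'/6)\Pi'_{I_l}$. By symmetry, it equals $-(\ell'/6)\Pi'_{\bar I_l}$ on the reflected ramp. Hence $x^{(l)}=(6/\ell')\int_0^t\psi_l$.

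Now $\psi_l$ is a sum of six terms $\pm6B(x-\vartheta)_+$ with $1/2\le\vartheta\le3/2$. Since $x\le0$ on $[0,1]$, we have $(x-\vartheta)_+=(x-\vartheta U)_+$. The function $x-\vartheta U$ has weight $2\omega$, so Lemma 5 gives the stated weights. The children and their reflections have disjoint interiors, so the sum is a train. □

Start from $\Pi_{[1,2]}$, apply Lemma 6 with $B_1,\dots,B_j$, and put $J_i=B_1\cdots B_i$. With $O(1)+12\sum_iB_i$ states, we obtain a train on $J_j$ intervals *of generation $j$*. Their length and the weight of the train are

$$\ell_j=\frac{6^{-j}}{J_j},\qquad\omega_j=\omega_0J_j^2\prod_{i=1}^j(432\cdot6^iJ_i).\tag{12}$$

**Stage 4: A decision.** Let $x$ be this train, and write $x-U=2\omega_j(q_a-q_b)$. Add a state $s^*$ with actions $a$ and $b$, and a state *start* whose only action leads to $s^*$. Add also states $s_a$ and $s_b$ with the single actions $a$ and $b$.

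The next lemma also covers the *gamma functions* that CPH uses as pieces. A gamma function with $\sigma$ coefficients has the form $c_1-e^{-t}p(t)$, where $p$ is a polynomial of degree at most $\sigma-2$.

**Lemma 7.** *Let $\epsilon<6^{-j}/(120\omega_j)$. Every policy that loses at most $\epsilon$ from start with time-to-deadline 2 has more than $J_j/2$ intervals at $s^*$, even if it randomizes.*

*Suppose that $V^*_{s_a}$ and $V^*_{s_b}$ are approximated uniformly within $\epsilon$, each with at most $K$ pieces of at most $\sigma$ coefficients. If the pieces are all polynomials or all gamma functions, then $K\sigma\ge J_j$.*

*Proof.* On an interval $I$ of generation $j$, the values of $a$ and $b$ differ by $e^{-t}(\Pi_I-1)/(2\omega_j)$. The agent reaches $s^*$ at time-to-deadline $t$ with density $e^{-(2-t)}$. By (11), a policy that is constant on the interior of $I$ loses at least $e^{-2}\ell_j/(8\omega_j)$ there. A policy with at most $J_j/2$ intervals is constant on at least $J_j/2$ such interiors. It therefore loses at least $6^{-j}/(16e^2\omega_j)>\epsilon$.

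At the left endpoints and midpoints of the intervals of generation $j$, the difference $V^*_{s_a}-V^*_{s_b}$ alternates in sign and has magnitude more than $2\epsilon$. So the difference of the approximations alternates at these $2J_j$ points. It has at most $2K$ pieces. A nonzero piece has at most $\sigma-1$ zeros (by Rolle's theorem for gamma functions), so each piece contains at most $\sigma$ of the points. □

Taking all $B_i=2$ shows that exactly optimal policies can need $2^{\Omega(N)}$ intervals at one state. The appendix tunes the $B_i$ to a given accuracy.

## 8 Conclusions

For a fixed $\lambda\Delta\ge2$, a bounded number of actions and error $N^{-c}$ with constant $c$, we determined the worst-case number of intervals per state up to a constant factor, and MVI attains it. The results are worst-case bounds. We have not optimized the polynomial factor in the runtime or tested MVI experimentally, so we claim a speedup only at high accuracies. We have not determined the optimal dependence on the deadline or on the number of actions. A factor $n^{O(n)}$ also remains between our bounds when $c$ grows with $N$.

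## References

[Baier *et al.*, 2005] C. Baier, H. Hermanns, J.-P. Katoen, and B. Haverkort. Efficient computation of time-bounded reachability probabilities in uniform continuous-time Markov decision processes. *Theoretical Computer Science*, 345(1):2–26, 2005.

[Butkova *et al.*, 2015] Y. Butkova, H. Hatefi, H. Hermanns, and J. Krčál. Optimal continuous time Markov decisions. In *ATVA*, 2015. arXiv:1507.02876.

[DeVore, 1998] R. DeVore. Nonlinear approximation. *Acta Numerica*, 7:51–150, 1998.

[E *et al.*, 2019] W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *Journal of Scientific Computing*, 79, 2019.

[Fearnley *et al.*, 2016] J. Fearnley, M. Rabe, S. Schewe, and L. Zhang. Efficient approximation of optimal control for continuous-time Markov games. *Information and Computation*, 247, 2016. arXiv:1011.0397.

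[Hatefi and Hermanns, 2015] H. Hatefi and H. Hermanns. Improving time bounded reachability computations in interactive Markov chains. *Science of Computer Programming*, 112, 2015.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[Majumdar *et al.*, 2020] R. Majumdar, M. Salamati, and S. Soudjani. On decidability of time-bounded reachability in CTMDPs. In *ICALP*, 2020. arXiv:2006.05498.

[Marecki *et al.*, 2007] J. Marecki, S. Koenig, and M. Tambe. A fast analytical algorithm for solving Markov decision processes with real-valued resources. In *IJCAI*, 2007.

[Miller, 1968] B. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM Journal on Control*, 6(2):266–280, 1968.

[Montúfar *et al.*, 2014] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NIPS*, 2014.

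[Neuhäußer and Zhang, 2010] M. Neuhäußer and L. Zhang. Time-bounded reachability probabilities in continuous-time Markov decision processes. In *QEST*, 2010.

[Pătraşcu and Williams, 2010] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

[Rabe and Schewe, 2011] M. Rabe and S. Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Informatica*, 48, 2011. arXiv:1004.4005.

[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

## Appendix

The following theorems concern the model of Section 2. Recall that $H=T/\epsilon$, $n=3+\lfloor\sqrt{2\log_NH}\rfloor$ and $M=18m^2nN$.

**Theorem 1.** *MVI uses at most $n$ levels of iteration and runs in time $T\,\Phi(M,H)\cdot\mathrm{poly}$. It returns an $\epsilon$-optimal policy $\pi$ and functions $\widetilde V_s$ with $|\widetilde V_s-V_s^*|\le\epsilon$ on $[0,T]$. For every state $s$, there is a division of $[0,T]$ into $O(m^4n^2\,T\,\Phi(M,H))$ intervals on each of which $\pi(s,\cdot)$ is constant and $\widetilde V_s$ is a polynomial of degree less than $n$. The implied constant is absolute.*

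*Proof.* Lemma 2 and Section 6 give the runtime, and (10) gives the number of intervals. By Lemmas 1 and 2, $\|Q-y\|\le T\delta$. Since $\delta\le\tau$, the two conditions of the test give

$$|V^*_s-\widetilde V_s|\le T\delta+2\tau\le\epsilon.$$

The first condition also gives $\|F^\pi(y)-F(y)\|\le\tau$. So $\|Q^\pi-y\|\le T(\delta+\tau)$ by Lemma 1, and

$$V_s^*-V_s^\pi\le T\delta+\tau+T(\delta+\tau)\le4T\tau=\epsilon.\qquad\square$$

Only the runtime bound uses that the data are rational.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $N\ge C$ and $0<\epsilon\le1$, there is an MDP with at most $N$ states, $m=2$ and $\lambda\Delta=2$ in which every $\epsilon$-optimal policy needs at least*

$$(Cn)^{-n}\,\Phi(N,H)$$

*intervals at some state. The same lower bound holds for $K\sigma$ whenever all value functions are approximated uniformly within $\epsilon$ by at most $K$ pieces each, if the pieces have at most $\sigma$ coefficients and are all polynomials or all gamma functions.*

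*Proof.* Let $k=k(N,H)\le n-2$, $\Phi=\Phi(N,H)$ and $\Gamma=(C_1n)^n$, where $C_1$ is a large constant. We prove the bound $\Phi/(2\Gamma)$, so we may assume $\Phi>2\Gamma$. Then (3) gives $N>C_1n$.

Let $B=\lfloor N/(24k)\rfloor$. Then $B\ge N/(48k)$, and $1<\Phi/\Gamma\le B^k$ by (3). Choose $1\le j\le k$ with $B^{j-1}<\Phi/\Gamma\le B^j$, and use the construction of Section 7 with

$$B_1=\Big\lceil\frac{\Phi}{\Gamma B^{j-1}}\Big\rceil\le B,\qquad B_2=\dots=B_j=B.$$

It has at most $O(1)+N/2\le N$ states, and $\Phi/\Gamma\le J_j\le2\Phi/\Gamma$. For $0\le i<j$ and large $C_1$,

$$432\cdot6^{k+1}J_{j-i}=432\cdot6^{k+1}\frac{J_j}{B^i}\le\frac{864\cdot6^{k+1}(48k)^k}{\Gamma}\cdot\frac\Phi{N^i}\le\frac\Phi{N^i}.$$

Moreover, $\Phi/N^i\ge1$ for all $i<k$. By (12), (3) and $H=2/\epsilon$,

$$6^j\omega_j\le\omega_0\Big(\frac{2\Phi}\Gamma\Big)^2\prod_{i=0}^{k-1}\frac\Phi{N^i}=\frac{8\omega_0}{\Gamma^2\epsilon}<\frac1{120\epsilon}.$$

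Lemma 7 gives both claims. □

**Corollary.** *Fix $m\ge2$ and $\lambda\Delta\ge2$. Let $K^*(N,\epsilon)$ be the least number such that every MDP with at most $N$ states has an $\epsilon$-optimal policy with at most that many intervals per state. For every constant $c\ge0$,*

$$K^*(N,N^{-c})=\Theta(N^{\kappa(c)}).$$

*If $N\to\infty$, $\ln(1/\epsilon)/\ln N\to\infty$ and $\ln(1/\epsilon)=N^{o(1)}$, then*

$$\ln K^*(N,\epsilon)=(1+o(1))\sqrt{2\ln N\,\ln(1/\epsilon)}.$$

*Proof.* Using $k=k(N,H)$ in the definition of $\Phi(M,H)$ gives $\Phi(M,H)\le(M/N)^{n/2}\Phi(N,H)$. Replacing $H$ by $1/\epsilon$ changes $\Phi$ by a bounded factor. Theorem 2 applies to every $\lambda\Delta\ge2$, since an $\epsilon$-optimal policy must be $\epsilon$-optimal at $t=2$. With $c=\log_N(1/\epsilon)$, Theorems 1 and 2 therefore give

$$\ln K^*=\kappa(c)\ln N+O(n\ln n).$$

In the first case, $n$ is bounded. In the second, $n\ln n=O(\sqrt c\,\ln c)=o(\sqrt c\,\ln N)$. □

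The Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001] says that for every $\alpha<1$, there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\alpha\nu})$.

**Theorem 3.** *Assume SETH, and let $c\ge56$ be a constant. No algorithm approximates $V_s^*(\Delta)$ for a given state $s$ within $N^{-c}$ in time $O(N^{\sqrt{2c}-7})$. This holds even for MDPs with $m=2$, $\lambda\Delta=2$, rewards in $\{0,1\}$ and rational probabilities of $O(\log N)$ bits.*

Theorem 1 solves this problem in time $N^{\sqrt{2c}+O(1)}$.

*Proof.* Let $k=\lfloor\sqrt{2c}-11/2\rfloor\ge5$. Implied constants may depend on $k$. Consider a formula of fixed width with $\nu$ variables and $\mu=\nu^{O(1)}$ clauses. We may assume that $k$ divides $\nu$. As in [Pătraşcu and Williams, 2010], split the variables into $k$ equal groups. Number the assignments of each group from $0$ to $B-1$, where $B=2^{\nu/k}$.

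Apply Lemma 6 with $B_1=\dots=B_k=B$ and $B_{k+1}=2$. Let $x_j^{(l)}$ be the functions from the $j$th application. An interval $I$ of generation $k$ is determined by a sequence $(l_1,\dots,l_k)$ of child indices, and thus encodes an assignment of all variables.

For a clause $\chi$, let $g_\chi$ be the sum of $x_j^{(l)}$ over all pairs $(j,l)$ such that $j\le k$ and assignment $l$ of group $j$ satisfies $\chi$. It has weight $k\omega_k$. On $I$, the function $x_j^{(l)}$ vanishes for $l\ne l_j$. For $l=l_j$, it is the pulse of the interval of generation $j$ that contains $I$, so it is nonnegative on $I$ and at least $1/2$ on the ramp of $I$. Hence $g_\chi=0$ on $I$ if $I$ violates $\chi$. Otherwise, $g_\chi\ge0$ on $I$ and $g_\chi\ge1/2$ on its ramp.

The functions $x_{k+1}^{(0)}$ and $x_{k+1}^{(1)}$ vanish outside the intervals of generation $k$. They are at most 2, and they are positive only on the ramps of these intervals. Therefore

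$$h_\chi(t):=\int_0^t\Big[\big(x_{k+1}^{(0)}-4g_\chi\big)_+-\big(x_{k+1}^{(1)}-4g_\chi\big)_+\Big]=\sum_{I\text{ violates }\chi}h_I(t),$$

where $h_I(t)=\int_0^t(\Pi_{I_0}-\Pi_{I_1})$. The pulse $\Pi_{I_1}$ is $\Pi_{I_0}$ shifted to the right by $\ell_{k+1}$. So $h_I$ is nonnegative, is supported in $I$, and has integral $\ell_{k+1}^2$ by (11). The empty clause gives $h_\emptyset=\sum_Ih_I$. Thus

$$f(t)=\int_0^t\Big(h_\emptyset-\sum_\chi h_\chi\Big)_+,$$

with the sum over the clauses of the formula, has $f(2)$ equal to $\ell_{k+1}^2$ times the number of satisfying assignments.

By Lemma 5, $O(\mu)$ further states give $f$ a weight $\omega=O(\mu\,\omega_{k+1})$. Add two states whose single actions are the two that represent $f$. The MDP now has $N=\Theta(B)$ states, and the values of the last two at $t=2$ differ by $e^{-2}f(2)/\omega$. This is zero if the formula is unsatisfiable. Otherwise, by (12), it is

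$$\Omega\big(B^{-k(k+11)/2}/\mu\big).$$

Since $k(k+11)/2\le c-15$, this exceeds $4N^{-c}$ for large $\nu$. Approximating the two values within $N^{-c}$ therefore decides satisfiability.

To bound the size of the numbers, use one weight for all functions formed in the same round of the construction. There are $O(k)$ rounds, and the mixing probabilities of a round have a common denominator $N^{O(1)}$. So all probabilities have $O(\log N)$ bits. There are $O(N)$ mixtures, each of $O(N)$ distributions, and the MDP can be written down in time $O(N^4)$.

Finally, $\sqrt{2c}-7<k-1/2$. An algorithm as in the statement would decide satisfiability for every fixed width in time $O(B^{k-1/2})=O(2^{(1-1/(2k))\nu})$, contradicting SETH. □
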